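\documentclass[a4paper,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ran}{\operatorname{ran}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Sharp convergence of conjugate gradients]{Sharp rates and residual convergence for the conjugate gradient method with unbounded operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study conjugate gradient type methods for a solvable problem $Af=g$, where $A$ is a non-negative, possibly unbounded, self-adjoint operator. For data in any Denjoy--Carleman class of $A$-smooth vectors, we determine the norms $\|A^{\sigma/2}\cdot\|$ in which convergence is guaranteed, and the optimal worst-case rate in each of them. Negative $\sigma$ requires a source condition. The result includes norms stronger than the one that the method minimises, which the convergence theorem of Caruso and Michelangeli does not reach. For the classical method and $A$-analytic data, the energy norm of the error is $o(N^{-1/2})$ and the residual tends to zero. Both statements are optimal, and the residuals can be unbounded for quasi-analytic data.
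\end{abstract}

\maketitle

\section{Introduction}\label{intro}

The subject of this paper is the conjugate gradient method (CG) for the inverse linear problem
\begin{equation}\label{eq:problem}
 Af=g\,,\qquad g\in\ran A\,,
\end{equation}
where $A$ is a non-negative self-adjoint operator on a Hilbert space $\cH$. Neither $A$ nor its inverse needs to be bounded, and $A$ may have a kernel.

Given an initial guess $f^{[0]}$, let $f$ be the solution closest to it, and write $\mathfrak R_N=Af^{[N]}-g$ for the residuals. For $\xi\geqslant0$, the \emph{$\xi$-iterate} $f^{[N]}$ minimises $\|A^{\xi/2}(h-f)\|$ over
\begin{equation}\label{eq:krylov}
 h\in f^{[0]}+\operatorname{span}\{\mathfrak R_0,A\mathfrak R_0,\dots,A^{N-1}\mathfrak R_0\}\,.
\end{equation}
The choice $\xi=1$ is the method of Hestenes and Stiefel \cite{HS}, and $\xi=2$ is the minimal residual method. Convergence at level $\sigma$ means that
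\begin{equation}\label{eq:rho}
 \rho_\sigma(f^{[N]}):=\|A^{\sigma/2}(f^{[N]}-f)\|^2
\end{equation}
tends to zero. The levels $\sigma=0,1,2$ correspond to the error, the energy and the residual.

For bounded $A$, Nemirovskiy and Polyak \cite{NP} proved convergence with optimal rates; see also \cite{Hanke}. For unbounded $A$, Caruso and Michelangeli \cite[Theorem 2.4 and Corollary 2.5]{CM} proved convergence at the levels $\sigma\leqslant\xi$ when $g$ and $f^{[0]}$ are analytic vectors for $A$, or when $f^{[0]}-f$ is quasi-analytic. That theorem also appears in the monograph \cite[Chapter 3]{CMbook}. The related works \cite{CM2,Caruso} study whether a solution lies in the closure of the Krylov subspace, and \cite{Caruso} connects this question with the Hamburger moment problem.

Three matters are left open in \cite{CM}. No rate is obtained. Nothing is proved for $\sigma>\xi$, so the residual of CG is not controlled, although it is seen to vanish in two numerical tests. Finally, it is not known how far the smoothness assumption can be relaxed.

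We address all three. Suppose that the data satisfy bounds $\|A^{n/2}v\|\leqslant KL^nm_1\cdots m_n$ with a non-decreasing sequence $(m_n)$, and put $S_n=\sum_{k\leqslant n}1/m_k$. For $\sigma\geqslant0$, and with no source condition, our main result says that $\rho_\sigma(f^{[N]})\to0$ for all such problems if and only if $S_n\to\infty$ and the sequence
\[
 \Phi_n=\begin{cases} S_n^{-2\sigma}\,,&\sigma\leqslant\xi\,,\\ m_n^{2(\sigma-\xi)}S_n^{-2\xi}\,,&\sigma>\xi\,,\end{cases}
\]
is bounded. The optimal rate is then $o(\sup_{n\geqslant N}\Phi_n)$. Analytic data correspond to $m_n=\sqrt n$. Thus, under the hypotheses of \cite[Theorem 2.4]{CM}, convergence holds for $0\leqslant\sigma\leqslant2\xi$, and this range cannot be enlarged. The residual of CG sits exactly at its endpoint.

At the level $\sigma=\xi$ the problem is one of best weighted polynomial approximation. Rates for such problems go back to Mergelyan \cite{Mergelyan} and are surveyed in \cite{Lubinsky}; Koehler and Wu \cite{KW} recently obtained rates in $L^2$ under Carleman's condition. Our upper bound at that level is an estimate of the same kind. The main novelty concerns the levels $\sigma>\xi$, where the iterates have no minimising property. There we show that the $k$-th zero of the residual polynomial is at least $k^2$ times a scale set by the current error. This limits the growth of the polynomial far out in the spectrum. The resulting bound is attained by adding one distant eigenvalue of very small weight.

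Section \ref{sec:setup} contains the set-up and the statements. Section \ref{sec:technical} collects the facts on polynomials and measures that we need, and Section \ref{sec:proofs} proves the theorems. Section \ref{sec:tests} applies them to the test problems of \cite{CM}.

\section{Set-up and main results}\label{sec:setup}

Throughout, $g\in\ran A$, and both $g$ and $f^{[0]}$ belong to $C^\infty(A)=\bigcap_n\cD(A^n)$. The initial error $e_0:=f^{[0]}-f$ then lies in $(\ker A)^\perp\cap C^\infty(A)$. Since $\mathfrak R_0=Ae_0$, the vectors in \eqref{eq:krylov} are $f+p(A)e_0$ with $\deg p\leqslant N$ and $p(0)=1$. The iterates are therefore well defined, and real polynomials suffice for the minimisation.

Negative powers of $A$ are taken on $(\ker A)^\perp$. For $\tau\leqslant0$ we write, as in \cite{CM}, $f^{[0]}\in\mathscr C_{A,g}(\tau)$ for the \emph{source condition} $e_0\in\ran A^{-\tau/2}$. It is empty when $\tau=0$. Under this condition we set
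\[
 u:=A^{\tau/2}e_0\,,
\]
and \eqref{eq:rho} is finite for every $\sigma\geqslant\tau$. From now on we fix
\[
 \xi\geqslant0\,,\qquad\tau\leqslant0\,,\qquad\sigma\geqslant\tau\,.
\]

A \emph{weight} is any non-decreasing sequence $m=(m_n)_{n\geqslant1}$ of positive numbers. Put $M_0=1$, $M_n=m_1\cdots m_n$, and
\[
 \|v\|_m:=\sup_{n\geqslant0}\frac{\|A^{n/2}v\|}{M_n}\,,\qquad
 \cD^m(A):=\bigcup_{L>0}\{v\in C^\infty(A)\,|\,\|v\|_{Lm}<\infty\}\,.
\]
The vector space $\cD^m(A)$ is the Denjoy--Carleman class of weight $m$. We call the problem \emph{$m$-admissible} if
\begin{equation}\label{eq:admissible}
 g\in\cD^m(A)\cap\ran A\,,\qquad f^{[0]}\in\cD^m(A)\cap\mathscr C_{A,g}(\tau)\,.
\end{equation}
For $m_n=n^{\beta/2}$ one gets the Gevrey vectors, those with $\|A^nv\|\leqslant C^{n+1}(n!)^\beta$; to see this, use $\|A^{n/2}v\|^2\leqslant\|v\|\|A^nv\|$. The case $\beta=1$ gives the analytic vectors, and \eqref{eq:admissible} is then the hypothesis of \cite[Theorem 2.4]{CM}.

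Finally, define
\begin{equation}\label{eq:Phi}
 S_n:=\sum_{k=1}^n\frac1{m_k}\,,\qquad
 \Phi_n:=\begin{cases} S_n^{-2(\sigma-\tau)}\,,&\sigma\leqslant\xi\,,\\ m_n^{2(\sigma-\xi)}\,S_n^{-2(\xi-\tau)}\,,&\sigma>\xi\,.\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Let $m$ be a weight and let $(\theta_N)$ be a non-increasing positive sequence.
\begin{itemize}
\item[(i)] If $S_n\to\infty$ and $\sup_n\Phi_n/\theta_n<\infty$, then the $\xi$-iterates of every $m$-admissible problem satisfy $\rho_\sigma(f^{[N]})=o(\theta_N)$.
\item[(ii)] If $\sup_n\Phi_n/\theta_n=\infty$, there is an $m$-admissible problem, with $f^{[0]}=0$ and $A$ diagonal on $\ell^2$, such that $\limsup_N\rho_\sigma(f^{[N]})/\theta_N=\infty$.
\item[(iii)] If $(S_n)$ is bounded, there is an $m$-admissible problem, with $f^{[0]}=0$, such that $\inf_N\rho_\sigma(f^{[N]})>0$.
\end{itemize}
In particular, $\rho_\sigma(f^{[N]})\to0$ for all $m$-admissible problems if and only if $S_n\to\infty$ and $(\Phi_n)$ is bounded.
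\end{theorem}

The next statement is the non-asymptotic version. We set $r:=\lfloor\xi-\tau\rfloor+1$.

\begin{theorem}\label{thm:uniform}
Let $m$ be a weight. There are $c>0$, depending only on $\xi,\tau,\sigma$, and $C$, depending also on $m_{2r}/m_1$, with the following properties.
\begin{itemize}
\item[(i)] If $f^{[0]}\in\mathscr C_{A,g}(\tau)$ and $\|u\|_m\leqslant1$, then
\[
 \rho_\sigma(f^{[N]})\leqslant C\sup_{n\geqslant N}\Phi_n\qquad\forall N\geqslant1\,.
\]
\item[(ii)] Let $A$ have spectrum $[0,\infty)$, as does $-\Delta$ on $L^2(\mathbb R^d)$. For each $n\geqslant1$ there is an $m$-admissible datum $g$, with $f^{[0]}=0$ and $\|u\|_m\leqslant1$, such that $\rho_\sigma(f^{[N]})\geqslant c\,\Phi_n$ for some $N\in\{n,n+1\}$.
\end{itemize}
\end{theorem}

For $m_n=n^{\beta/2}$ one has $S_n\asymp n^{1-\beta/2}$ if $\beta<2$, and $S_n\sim\log n$ if $\beta=2$. For $\beta>2$ the sequence $(S_n)$ is bounded. Theorem \ref{thm:main} therefore yields the following.

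\begin{corollary}\label{cor:gevrey}
Let $m_n=n^{\beta/2}$ and $\chi:=2(\min\{\sigma,\xi\}-\tau)-\beta(\sigma-\tau)$. Every $m$-admissible problem satisfies
\[
 \rho_\sigma(f^{[N]})=\begin{cases}o(N^{-\chi})&\text{if }0\leqslant\beta<2\text{ and }\chi\geqslant0\,,\\ o\big((\log N)^{-2(\sigma-\tau)}\big)&\text{if }\beta=2\text{ and }\sigma\leqslant\xi\,.\end{cases}
\]
No faster non-increasing rate holds for all such problems. For all other $\beta\geqslant0$ and $\sigma\geqslant\tau$, convergence fails for some $m$-admissible problem.
\end{corollary}

\begin{corollary}\label{cor:analytic}~
\begin{itemize}
\item[(i)] If $g$ and $f^{[0]}$ are analytic vectors and $f^{[0]}\in\mathscr C_{A,g}(\tau)$, then $\rho_\sigma(f^{[N]})\to0$ for $\tau\leqslant\sigma\leqslant2\xi-\tau$. This fails in general for each $\sigma>2\xi-\tau$.
\item[(ii)] For $\xi=1$ and analytic $g$ and $f^{[0]}$,
\[
 \|A^{1/2}(f^{[N]}-f)\|=o(N^{-1/2})\,,\qquad\|Af^{[N]}-g\|\to0\,.
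\]
\item[(iii)] If $m_n/\sqrt n\to\infty$, there are $A$ and $g\in\cD^m(A)\cap\ran A$ for which the residuals of CG, started at $0$, are unbounded. In particular this occurs for some quasi-analytic $g$, that is, with $\sum_n\|A^ng\|^{-1/n}=\infty$.
\end{itemize}
\end{corollary}

Parts (i) and (ii) are the case $\beta=1$ of Corollary \ref{cor:gevrey}. In (iii) we have $S_n=o(\sqrt n)$, so $\Phi_n=m_n^2/S_n^2\to\infty$ for $(\xi,\tau,\sigma)=(1,0,2)$, and Theorem \ref{thm:main}(ii) applies. For $m_n=\sqrt{n\log(n+1)}$, all vectors in $\cD^m(A)$ are quasi-analytic.

At the levels $\sigma\leqslant\xi$ there is also an exact criterion for each single problem. It follows quickly from classical moment theory, and we include it to complete the picture. Let $E^A$ be the spectral measure of $A$. Recall that a measure on $\mathbb R$ is \emph{determinate} if no other positive measure on $\mathbb R$ has the same moments.

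\begin{proposition}\label{prop:det}
Let $g\in\ran A\cap C^\infty(A)$, $f^{[0]}\in C^\infty(A)\cap\mathscr C_{A,g}(\tau)$, and $\ud\nu(\lambda):=\lambda^\xi\,\ud\langle e_0,E^A(\lambda)e_0\rangle$. If $\nu$ is determinate, then $\rho_\sigma(f^{[N]})\to0$ for all $\sigma\in[\tau,\xi]$. Otherwise $\liminf_N\rho_\sigma(f^{[N]})>0$ for all $\sigma\geqslant\tau$.
\end{proposition}

\begin{remark}
If $A\neq0$ is bounded and $m_n\equiv\|A\|^{1/2}$, then $\|u\|_m=\|u\|$ and $\Phi_N=\|A\|^{\sigma-\tau}N^{-2(\min\{\sigma,\xi\}-\tau)}$. Theorem \ref{thm:uniform}(i) then gives back the rate of \cite{NP}.
\end{remark}

\begin{remark}
The proof of Theorem \ref{thm:main}(i) uses only the source condition and $e_0\in\cD^m(A)$. Every $e_0\neq0$ lies in the class of its own weight $m_n=\|A^{n/2}e_0\|/\|A^{(n-1)/2}e_0\|$, which is non-decreasing by the Cauchy--Schwarz inequality. Carleman's inequality $\sum_nM_n^{-1/n}\leqslant\ee\sum_n1/m_n$ shows that $S_n\to\infty$ whenever $\sum_n\|A^ne_0\|^{-1/(2n)}=\infty$. This includes all quasi-analytic $e_0$. So the setting of \cite[Corollary 2.5]{CM} is covered too, with the rate $o(S_N^{-2(\sigma-\tau)})$ for $\tau\leqslant\sigma\leqslant\xi$.
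\end{remark}

\section{Intermediate technical facts}\label{sec:technical}

We first check that admissibility passes to $u$.

\begin{lemma}\label{lem:u}
For an $m$-admissible problem, $e_0$ and $u$ belong to $\cD^m(A)$.
\end{lemma}

\begin{proof}
For $n\geqslant2$ we have $A^{n/2}f=A^{(n-2)/2}g$ and $M_{n-2}\leqslant m_1^{-2}M_n$. Hence $f\in\cD^m(A)$, and so $e_0\in\cD^m(A)$. Splitting the spectrum at $1$ and using $\tau\leqslant0$ gives $\|A^{n/2}u\|^2\leqslant\|u\|^2+\|A^{n/2}e_0\|^2$. Since $1\leqslant m_1^{-n}M_n$, this proves the claim for $u$.
\end{proof}

It is convenient to work with the variable $x=\sqrt\lambda$. Let $\PP_N$ be the space of real \emph{even} polynomials in $x$ of degree at most $2N$, and let $\PP_N^{(1)}$ consist of those with $p(0)=1$. Put
\[
 a:=\xi-\tau\geqslant0\,,\qquad\omega:=\sigma-\tau\geqslant0\,,\qquad b:=\omega-a\,,
\]
so that $r=\lfloor a\rfloor+1>a$. For a positive measure $\mu$ on $(0,\infty)$ with finite moments, define
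\[
 [\mu]_m:=\sup_{k\geqslant0}M_k^{-2}\!\int x^{2k}\,\ud\mu\,,\qquad
 \cE_N(\mu):=\min_{p\in\PP_N^{(1)}}\int x^{2a}p^2\,\ud\mu\,.
\]
Let $s_N$ be a minimiser, and set
\[
 R_N(\mu):=\int x^{2\omega}s_N^2\,\ud\mu\,.
\]
If $\mu$ is the scalar spectral measure of $A^{1/2}$ in the vector $u$, then
\begin{equation}\label{eq:dictionary}
 [\mu]_m=\|u\|_m^2\,,\qquad\rho_\xi(f^{[N]})=\cE_N(\mu)\,,\qquad\rho_\sigma(f^{[N]})=R_N(\mu)\,.
\end{equation}

If the support of $\mu$ has at most $N$ points, then $\cE_N=R_N=0$. Otherwise both are positive, $s_N$ is unique, and
\begin{equation}\label{eq:orth}
 \int x^{2a+2}s_N\,q\,\ud\mu=0\qquad\forall q\in\PP_{N-1}\,.
\end{equation}
Thus $s_N$ is an orthogonal polynomial in the variable $x^2$. By \cite[Theorem 3.3.1]{Szego} its zeros are simple and positive:
\[
 s_N(x)=\prod_{k=1}^N\Big(1-\frac{x^2}{x_k^2}\Big)\,,\qquad0<x_1<\dots<x_N\,.
\]
Whenever the $x_k$ appear, we assume that we are in this second case. Here \eqref{eq:orth} is a linear system with positive definite matrix for the coefficients of $s_N$. Consequently:
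\begin{equation}\label{eq:cont}
 \parbox{0.82\textwidth}{where it is positive, $R_N(\mu)$ is a continuous function of the numbers $\int x^{2a+2k}\ud\mu$ and $\int x^{2\omega+2k}\ud\mu$, $0\leqslant k\leqslant2N$.}
\end{equation}

We shall also use the polynomials $Q_d\in\PP_d^{(1)}$ defined by
\[
 Q_d(\sin\phi)=\frac{\sin(2d+1)\phi}{(2d+1)\sin\phi}\,.
\]
They satisfy
\begin{equation}\label{eq:Q}
 |Q_d(y)|\leqslant\min\Big\{1,\frac1{(2d+1)y}\Big\}\,,\qquad0<y\leqslant1\,.
\end{equation}

The following inequality is the key to the levels above $\xi$. Its case $k=1$ is the basic estimate of \cite{NP}, also used in \cite{CM}. The proof is a Gauss--Radau argument in the manner of the Chebyshev--Markov--Stieltjes inequalities \cite[Section 3.41]{Szego}.

\begin{proposition}\label{prop:zeros}
For $1\leqslant k\leqslant N$ and every $q\in\PP_{k-1}^{(1)}$,
\[
 \cE_N(\mu)\leqslant\int_{(0,x_k)}x^{2a}q^2\,\ud\mu\,.
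\]
\end{proposition}

\begin{proof}
Put $x_0=0$, and let $\ell_0,\dots,\ell_N\in\PP_N$ satisfy $\ell_j(x_i)=\delta_{ij}$. Note that $\ell_0=s_N$. If $P\in\PP_{2N}$, then $P-\sum_jP(x_j)\ell_j=x^2s_Nh$ with $h\in\PP_{N-1}$. By \eqref{eq:orth},
\[
 \int x^{2a}P\,\ud\mu=\sum_{j=0}^Nw_jP(x_j)\,,\qquad w_j:=\int x^{2a}\ell_j\,\ud\mu\,.
\]
The choice $P=\ell_j^2$ shows that $w_j\geqslant0$ and $w_0=\cE_N(\mu)$. Now take
\[
 P(x)=q(x)^2\Big(1-\frac{x^2}{x_k^2}\Big)\prod_{j>k}\Big(1-\frac{x^2}{x_j^2}\Big)^2\in\PP_{2N-1}\,.
\]
Then $P(0)=1$ and $P(x_j)\geqslant0$ for all $j$, so $\cE_N(\mu)\leqslant\int x^{2a}P\,\ud\mu$. It remains to observe that $P\leqslant q^2$ on $(0,x_k)$ and $P\leqslant0$ on $[x_k,\infty)$.
\end{proof}

\begin{lemma}\label{lem:low}
If $\omega\leqslant a$, then for every $t>0$
\[
 R_N(\mu)\leqslant2\int_{(0,t)}x^{2\omega}\,\ud\mu+t^{2(\omega-a)}\cE_N(\mu)\,.
\]
\end{lemma}

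\begin{proof}
Let $y=\min\{t,x_1\}$. Since $|s_N|\leqslant1$ on $(0,x_1)$, splitting the integral at $y$ gives $R_N\leqslant\int_{(0,y)}x^{2\omega}\ud\mu+y^{2(\omega-a)}\cE_N$. This suffices if $y=t$. If $y=x_1$, Proposition \ref{prop:zeros} with $k=1$ bounds the last term by $\int_{(0,x_1)}x^{2\omega}\ud\mu$.
\end{proof}

Next we construct test polynomials adapted to the weight. In the remainder of the paper, $C$ denotes constants that depend only on $a$, $\omega$ and $m_{2r}/m_1$.

\begin{lemma}\label{lem:test}
Let $X_j:=2m_{r2^{j+1}}$ and $G(x):=\prod_{j\geqslant0}\big(1+(x/X_j)^{2^j}\big)\in[1,\infty]$.
\begin{itemize}
\item[(i)] If $[\mu]_m\leqslant1$, then $\|G\|_{L^{2r}(\mu)}\leqslant2$.
\item[(ii)] For every $N\geqslant1$ there is $p\in\PP_N^{(1)}$ such that
\[
 |p(x)|\leqslant C\,G(x)^r\min\{1,(S_Nx)^{-1}\}^r\qquad\forall x>0\,.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Expanding the product gives one term for each $n\geqslant0$. If $n=\sum_{j\in I}2^j$ is the binary expansion, this term is $x^n/\prod_{j\in I}X_j^{2^j}$. We have
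\[
 \|x^n\|_{L^{2r}(\mu)}\leqslant M_{rn}^{1/r}\leqslant\prod_{k=1}^nm_{rk}\,.
\]
Divide $\{1,\dots,n\}$ into consecutive blocks of lengths $2^j$, $j\in I$, in increasing order. The block of length $2^j$ ends below $2^{j+1}$, so the last product is at most $\prod_{j\in I}(X_j/2)^{2^j}$. Hence the $n$-th term has norm at most $2^{-n}$, and we sum over $n$.

(ii) Let $J\geqslant0$ be the largest integer with $r(2^J-1)\leqslant N$. Put
\[
 t_j:=\frac{2^j}{\ee X_j}\,,\qquad T:=\sum_{j=0}^Jt_j\,,\qquad W_j(x):=\sum_{k=0}^{2^j}\frac{(\ii t_jx)^k}{k!}\,,\qquad W:=\prod_{j=0}^JW_j\,.
\]
Taylor's formula and $d!\geqslant2(d/\ee)^d$, with $d=2^j$, give
\[
 |W_j(x)-\ee^{\ii t_jx}|\leqslant\frac{2(t_jx)^d}{d!}\leqslant(x/X_j)^{2^j}\,.
\]
Therefore $|W|\leqslant G$ and
\[
 |W(x)-\ee^{\ii Tx}|\leqslant\prod_{j=0}^J\big(1+(x/X_j)^{2^j}\big)-1\,.
\]
The polynomial $\operatorname{Im}W$ is odd, has degree at most $2^{J+1}-1$, and has derivative $T$ at $0$. So $v(x):=\operatorname{Im}W(x)/(Tx)$ belongs to $\PP^{(1)}_{2^J-1}$.

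If $\ee Tx\leqslant1$, then $(x/X_j)^{2^j}\leqslant\ee t_jx$ for $j\leqslant J$. Hence $|W-\ee^{\ii Tx}|\leqslant\exp(\ee Tx)-1\leqslant2\ee Tx$, and $|v(x)|\leqslant1+2\ee<7$. If $\ee Tx>1$, we use $|v(x)|\leqslant G(x)/(Tx)$. In both cases
\[
 |v(x)|\leqslant7\,G(x)\min\{1,(Tx)^{-1}\}\,.
\]
Finally, monotonicity of $m$ gives
\[
 \sum_{r2^{j+1}\leqslant k<r2^{j+2}}\frac1{m_k}\leqslant4\ee r\,t_j\,,\qquad\sum_{k<2r}\frac1{m_k}\leqslant4\ee r\,t_0\,\frac{m_{2r}}{m_1}\,.
\]
Since $N<r2^{J+2}$, we get $S_N\leqslant CT$. Take $p=v^r$.
\end{proof}

For $[\mu]_m\leqslant1$ and $t>0$, define
\[
 \varepsilon(t):=\int G(x)^{2r}\min\{1,t/x\}^{2(r-a)}\,\ud\mu(x)\,.
\]
This function is non-decreasing, and $\mu((0,t))\leqslant\varepsilon(t)\leqslant4^r$. By dominated convergence, $\varepsilon(t)\to0$ as $t\to0$.

\begin{lemma}\label{lem:H}
Let $[\mu]_m\leqslant1$ and $H:=\min\{1/S_N,\,x_1,\,x_2/2,\dots,x_N/N\}$. Then
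\[
 \cE_N(\mu)\leqslant C\,H^{2a}\varepsilon(H)\,.
\]
\end{lemma}

\begin{proof}
It suffices to prove $\cE_N\leqslant Ct^{2a}\varepsilon(t)$ for each number $t$ in the minimum. Note that
\[
 x^{2a}\min\{1,t/x\}^{2r}\leqslant t^{2a}\min\{1,t/x\}^{2(r-a)}\,.
\]
For $t=1/S_N$, insert the polynomial of Lemma \ref{lem:test}(ii) in the definition of $\cE_N$. For $t=x_k/k$, apply Proposition \ref{prop:zeros} with $q(x)=Q_d(x/x_k)^r$ and $d=\lfloor(k-1)/r\rfloor$. Since $2d+1\geqslant k/r$, \eqref{eq:Q} gives $|q(x)|\leqslant r^r\min\{1,t/x\}^r$ on $(0,x_k)$.
\end{proof}

The last two results of this section provide the lower bounds. The first uses a product of kernels with prescribed widths, a device familiar from the Denjoy--Carleman theorem \cite[Section 1.3]{Hormander}; compare also the fast decreasing polynomials of \cite{IT}.

\begin{lemma}\label{lem:slow}
For each $n\geqslant1$ there is a measure $\alpha_n$, consisting of $n+1$ atoms in $[(20S_n)^{-1},m_n/4]$, such that $[\alpha_n]_m\leqslant1$ and
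\[
 \int p^2\,\ud\alpha_n\geqslant c_0:=21^{-2}\qquad\forall p\in\PP_n^{(1)}\,.
\]
\end{lemma}

\begin{proof}
Let $d_k=\lfloor m_n/m_k\rfloor$ for $k\leqslant n$, and $D=\sum_kd_k$. Then $n\leqslant D\leqslant m_nS_n$. Define $F(x):=\prod_{k=1}^nQ_{d_k}(x/m_n)\in\PP_D^{(1)}$. By \eqref{eq:Q}, its $k$-th factor is bounded by $\min\{1,m_k/x\}$ on $(0,m_n]$. Hence
\begin{equation}\label{eq:F}
 x^k|F(x)|\leqslant M_k\,,\qquad0<x\leqslant m_n\,,\quad k\geqslant0\,,
\end{equation}
where for $k>n$ we also used $x\leqslant m_n\leqslant m_{n+1}\leqslant\cdots$.

Put $K=5D$ and $y_j=jm_n/(4K)$ for $1\leqslant j\leqslant K$. These points lie in the required interval. For $p\in\PP_n$, the even polynomial $p(x)F(x)Q_D(4x/m_n)^2$ has degree at most $8D<2K$. Its central difference of order $2K$ with step $y_1$ therefore vanishes, which means that
\begin{equation}\label{eq:repr}
 p(0)=\sum_{j=1}^K\gamma_jF(y_j)p(y_j)\qquad\forall p\in\PP_n\,,
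\end{equation}
with
\[
 \gamma_j=2(-1)^{j-1}\binom{2K}{K+j}\binom{2K}{K}^{-1}Q_D(j/K)^2\,.
\]
By \eqref{eq:Q}, $|\gamma_j|\leqslant25/(2j^2)$, and so $\sum_j|\gamma_j|\leqslant21$.

We now reduce the number of nodes, as in Carath\'eodory's theorem. If more than $n+1$ of the $\gamma_j$ are non-zero, the corresponding functionals $p\mapsto F(y_j)p(y_j)$ on $\PP_n$ satisfy a non-trivial linear relation. Add a multiple of this relation to \eqref{eq:repr}, with the sign for which $\sum_j|\gamma_j|$ does not increase, until one coefficient vanishes. Repeating this, we may assume that at most $n+1$ coefficients are non-zero.

Set $\alpha_n:=\frac1{21}\sum_j|\gamma_j|F(y_j)^2\delta_{y_j}$. Then \eqref{eq:F} gives $[\alpha_n]_m\leqslant1$. The Cauchy--Schwarz inequality in \eqref{eq:repr} gives $p(0)^2\leqslant21^2\int p^2\ud\alpha_n$. This last bound also excludes fewer than $n+1$ atoms.
\end{proof}

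The second result adds a point mass to the measure, a classical operation for orthogonal polynomials \cite{Uvarov}. Write $m_\infty:=\sup_nm_n\in(0,\infty]$.

\begin{proposition}\label{prop:spike}
Let $\mu_0$ be a finitely supported measure on $(0,m_\infty)$, and let $\eta>0$. There are $c>0$ and $n_0$ such that, for each $n\geqslant n_0$, one can find $N\geqslant n$ and a finitely supported measure $\mu'$ on $(0,m_\infty)$ with
\[
 [\mu']_m\leqslant2\eta\,,\qquad R_N(\mu_0+\mu')\geqslant c\,\Phi_n\,.
\]
If $\mu_0=0$ and $\eta=\frac12$, one can take $n_0=1$, $N\leqslant n+1$, and $c$ depending only on $a$ and $\omega$.
\end{proposition}

\begin{proof}
Let $\gamma:=\mu_0+\eta\alpha_n$. If $\omega\leqslant a$, Lemma \ref{lem:slow} gives $R_n(\gamma)\geqslant\eta c_0(20S_n)^{-2\omega}$, and we take $N=n$ and $\mu'=\eta\alpha_n$. So assume $b=\omega-a>0$.

\emph{Step 1: a step at which $\cE_N$ drops.} Let $\ell$ be the number of atoms of $\mu_0$. Choose $\kappa\in[\frac12,1)$ and $n_0$ so that $\mu_0$ is supported in $(0,\kappa^2m_{n_0}]$; take $\kappa=\frac12$ if $\mu_0=0$. In particular $[\mu_0]_m<\infty$. For $n\geqslant n_0$ put
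\[
 Y:=\kappa m_n\,,\qquad\vartheta:=\tfrac12(1-\kappa^2)^2\,.
\]
Then $x\leqslant\kappa Y$ on the support of $\gamma$. We have $\cE_n(\gamma)\geqslant\eta c_0(20S_n)^{-2a}$ and $\cE_{n+1+\ell}(\gamma)=0$. Let $N$ be the first index greater than $n$ with $\cE_N(\gamma)\leqslant\vartheta\,\cE_{N-1}(\gamma)$. Then $N\leqslant n+1+\ell$ and
\begin{equation}\label{eq:drop}
 \cE_{N-1}(\gamma)\geqslant\vartheta^\ell\,\eta\,c_0\,(20S_n)^{-2a}\,.
\end{equation}

\emph{Step 2: the added atom.} By \eqref{eq:drop}, $\gamma$ has at least $N$ atoms. So $\|h\|_\gamma^2:=\int x^{2a}h^2\ud\gamma$ defines a norm on $V:=\{h\in\PP_N\,|\,h(0)=0\}$, and
\[
 w:=\min\{\|h\|_\gamma^2\,|\,h\in V,\ h(Y)=1\}>0\,.
\]
Let $s$ be the minimiser for $\cE_N(\gamma)$. It is orthogonal to $V$, so for $y\in\mathbb R$
\begin{equation}\label{eq:constrained}
 \min\{\|p\|_\gamma^2\,|\,p\in\PP_N^{(1)},\ p(Y)=y\}=\cE_N(\gamma)+w\,(y-s(Y))^2\,.
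\end{equation}
For $y=0$ the competitors are $(1-x^2/Y^2)q$ with $q\in\PP_{N-1}^{(1)}$. The left-hand side is then at least $2\vartheta\,\cE_{N-1}(\gamma)$. By the choice of $N$,
\[
 w\,s(Y)^2\geqslant\vartheta\,\cE_{N-1}(\gamma)\,.
\]
Now put $\zeta:=wY^{-2a}\delta_Y$. By \eqref{eq:constrained}, the value at $Y$ of the minimiser for $\cE_N(\gamma+\zeta)$ minimises $w(y-s(Y))^2+wy^2$. It therefore equals $s(Y)/2$. Keeping only the atom at $Y$, we obtain
\[
 R_N(\gamma+\zeta)\geqslant\tfrac14Y^{2b}w\,s(Y)^2\geqslant\tfrac14(m_n/2)^{2b}\,\vartheta^{\ell+1}\eta\,c_0\,(20S_n)^{-2a}=c\,\Phi_n\,,
\]
with $c$ independent of $n$.

\emph{Step 3: the atom is small.} The choice $h=(x/Y)^{2N}$ gives $wY^{-2a}\leqslant\int(x/Y)^{4N}\ud\gamma$. For $k\leqslant N$ it follows that
\[
 \int x^{2k}\ud\zeta\leqslant\int x^{2k}(x/Y)^{4N-2k}\,\ud\gamma\leqslant\kappa^{2N}[\gamma]_mM_k^2\,.
\]
The bound by $\kappa^{2N}[\gamma]_mM_k^2$ extends to $k>N$, because $Y\leqslant m_j$ for $j>N$. Thus $[\zeta]_m\leqslant\kappa^{2n}([\mu_0]_m+\eta)$. This is at most $\eta$ after enlarging $n_0$, and for all $n$ if $\mu_0=0$. Take $\mu'=\eta\alpha_n+\zeta$.
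\end{proof}

\section{Proof of the main results and additional observations}\label{sec:proofs}

\begin{proof}[Proof of Theorems \ref{thm:main}(i) and \ref{thm:uniform}(i)]
We show that if $[\mu]_m\leqslant1$, then
\begin{equation}\label{eq:master}
 R_N(\mu)\leqslant C\big(\varepsilon(1/S_N)+\ee^{-N}\big)\sup_{n\geqslant N}\Phi_n\,.
\end{equation}
We may assume $R_N(\mu)>0$. Let $H\leqslant1/S_N$ be as in Lemma \ref{lem:H}.

If $\omega\leqslant a$, Lemma \ref{lem:H} gives $\cE_N\leqslant CS_N^{-2a}\varepsilon(1/S_N)$. Lemma \ref{lem:low} with $t=1/S_N$ then gives $R_N\leqslant CS_N^{-2\omega}\varepsilon(1/S_N)$, as required.

Let now $b=\omega-a>0$, and define
\[
 l:=2N+r\,,\qquad z:=m_l/H\,,\qquad n:=l+\lceil4z+b\rceil\,.
\]
Note that $z\geqslant m_lS_N\geqslant N$. We split the integral $R_N$ at $x=\ee\,m_n$. The lower part satisfies
\begin{equation}\label{eq:lowpart}
 \int_{(0,\ee m_n)}x^{2\omega}s_N^2\,\ud\mu\leqslant(\ee\,m_n)^{2b}\cE_N\leqslant C\,m_n^{2b}H^{2a}\varepsilon(H)\,.
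\end{equation}
For $x\geqslant\ee\,m_n$, the inequalities $x_k\geqslant kH$ and the product formula for $\sinh$ give
\[
 |s_N(x)|\leqslant\Big(\frac x{m_l}\Big)^{2N}\prod_{k\geqslant1}\Big(1+\frac{z^2}{k^2}\Big)\leqslant\Big(\frac x{m_l}\Big)^{2N}\ee^{\pi z}\,.
\]
For the same $x$, since $M_n\leqslant m_l^{\,l}\,m_n^{n-l}$, $l\geqslant2N+a$ and $n-l\geqslant4z+b$,
\[
 \frac{x^n}{M_n}\geqslant\Big(\frac x{m_l}\Big)^{2N+a}\Big(\frac x{m_n}\Big)^b\ee^{4z}\,.
\]
Together these yield $x^\omega|s_N(x)|\leqslant\ee^{-(4-\pi)z}m_l^a\,m_n^b\,x^n/M_n$. We square and integrate, using $[\mu]_m\leqslant1$, $m_l=zH$ and $2(4-\pi)>1$:
\begin{equation}\label{eq:highpart}
 \int_{[\ee m_n,\infty)}x^{2\omega}s_N^2\,\ud\mu\leqslant z^{2a}\ee^{-2(4-\pi)z}m_n^{2b}H^{2a}\leqslant C\,\ee^{-N}m_n^{2b}H^{2a}\,.
\end{equation}
It remains to compare $H$ with $S_n$. As $(1/m_k)$ is non-increasing and $z\geqslant1$,
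\[
 S_n\leqslant\frac lN\,S_N+\frac{4z+b+1}{m_l}\leqslant\frac{(2+r)+(5+b)}H\,.
\]
Hence $m_n^{2b}H^{2a}\leqslant C\Phi_n$. Adding \eqref{eq:lowpart} and \eqref{eq:highpart} proves \eqref{eq:master}.

Theorem \ref{thm:uniform}(i) follows from \eqref{eq:dictionary}, \eqref{eq:master} and $\varepsilon\leqslant4^r$. For Theorem \ref{thm:main}(i), Lemma \ref{lem:u} gives $\|u\|_{Lm}<\infty$ for some $L$. Replacing $m$ by $Lm$ only multiplies $S_n$ and $\Phi_n$ by constants, so after scaling the data we may assume $\|u\|_m\leqslant1$. Since $(\theta_N)$ is non-increasing, $\sup_{n\geqslant N}\Phi_n=O(\theta_N)$. Since $S_N\to\infty$, the bracket in \eqref{eq:master} tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) and (iii)]
We first reduce both claims to the construction of a measure. Fix an integer $k\geqslant2-\tau$, and consider the shifted weight $m'_n:=m_{\max\{n-k,1\}}$. With primes marking the quantities attached to $m'$,
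\[
 M'_{n+k}=m_1^kM_n\,,\qquad S'_{n+k}\leqslant(k+1)S_n\,,\qquad\Phi'_{n+k}\geqslant(k+1)^{-2\omega}\Phi_n\,.
\]
As $\theta_{n+k}\leqslant\theta_n$, the hypothesis of (ii), or of (iii), passes from $m$ to $m'$.

Given $\mu$ with $[\mu]_{m'}\leqslant1$, let $A$ be multiplication by $x^2$ on $L^2(\mu)$, and take $g=x^{2-\tau}$ and $f^{[0]}=0$. Then $f=x^{-\tau}$ and $u=-1$, so $\rho_\sigma(f^{[N]})=R_N(\mu)$. The problem is $m$-admissible, because
\[
 \|A^{n/2}g\|^2\leqslant\int(1+x^{2(n+k)})\,\ud\mu\leqslant(m_1^{-2n}+m_1^{2k})M_n^2\,.
\]
We may therefore drop the primes and look for a suitable $\mu$ with $[\mu]_m\leqslant1$.

(ii) We construct finitely supported measures $\mu^{(j)}$ on $(0,m_\infty)$, starting from $\mu^{(0)}=0$, together with indices $N_j$ and numbers $\delta_j>0$. At stage $j$, apply Proposition \ref{prop:spike} with
\[
 \mu_0=\mu^{(j-1)}\,,\qquad2\eta=2^{-j}\min\{1,\delta_1,\dots,\delta_{j-1}\}\,.
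\]
By hypothesis we can choose $n\geqslant\max\{n_0,j\}$ with $c\,\Phi_n\geqslant2j\theta_n$. We get $N_j\geqslant n$ and $\mu^{(j)}:=\mu^{(j-1)}+\mu'$ such that $R_{N_j}(\mu^{(j)})\geqslant2j\theta_{N_j}$. Each integral in \eqref{eq:cont}, taken for a measure $\mu''$, is bounded by a constant times $[\mu'']_m$. So there is $\delta_j>0$ such that
\[
 R_{N_j}(\mu^{(j)}+\mu'')\geqslant j\theta_{N_j}\qquad\text{whenever }[\mu'']_m\leqslant\delta_j\,.
\]
The increasing limit $\mu$ of the $\mu^{(j)}$ satisfies $[\mu]_m\leqslant1$ and $[\mu-\mu^{(j)}]_m\leqslant\delta_j$. Hence $R_{N_j}(\mu)\geqslant j\theta_{N_j}$ for all $j$. The measure $\mu$ is purely atomic, and it has infinitely many atoms because $N_j\to\infty$. Thus $A$ is a diagonal operator on $\ell^2$.

(iii) The measures $\alpha_n$ are supported in $[t,\infty)$, where $t:=(20\sup_nS_n)^{-1}>0$. Each of their moments is bounded uniformly in $n$. A subsequence therefore converges weakly, with all moments, to a measure $\mu$ on $[t,\infty)$. This measure satisfies $[\mu]_m\leqslant1$ and $\int p^2\ud\mu\geqslant c_0$ for every real even polynomial with $p(0)=1$. Hence $R_N(\mu)\geqslant c_0t^{2\omega}$ for all $N$.
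\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}(ii)]
Proposition \ref{prop:spike} with $\mu_0=0$ and $\eta=\frac12$ gives $\mu=\sum_jw_j\delta_{y_j}$ and $N\in\{n,n+1\}$ with $[\mu]_m\leqslant1$ and $R_N(\mu)\geqslant c\,\Phi_n$. For small $\delta>0$, the intervals $(y_j-\delta,y_j)$ are disjoint and lie in the spectrum of $A^{1/2}$. Choose $v_j$ in the corresponding spectral subspaces with $\|v_j\|^2=w_j$. Put $u=\sum_jv_j$, $f=-A^{-\tau/2}u$, $g=Af$ and $f^{[0]}=0$.

This problem is $m$-admissible, since $g$ has bounded spectral support. Also $\|u\|_m^2\leqslant[\mu]_m\leqslant1$, since mass has only been moved to the left. By \eqref{eq:cont}, $\rho_\sigma(f^{[N]})\geqslant\frac c2\Phi_n$ when $\delta$ is small enough.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:det}]
If $\nu$ has finite support, it is determinate and the algorithm terminates. Otherwise we use the following classical fact \cite[Chapter 2]{Akhiezer}. As $N\to\infty$, the minimum of $\int p^2\ud\nu$ over real polynomials with $\deg p\leqslant N$ and $p(0)=1$ decreases to $\nu(\{0\})$ if $\nu$ is determinate, and to a positive number if it is not. This minimum equals $\cE_N(\mu)$, with $\mu$ as in \eqref{eq:dictionary}. Moreover $\nu(\{0\})=0$, because $e_0\perp\ker A$.

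In the determinate case $\cE_N\to0$. Letting $N\to\infty$ and then $t\to0$ in Lemma \ref{lem:low} gives $R_N\to0$ for $\omega\leqslant a$.

In the indeterminate case, \eqref{eq:orth} gives $\int x^{2a}(s_N-s_{N'})^2\ud\mu=\cE_N-\cE_{N'}$ for $N'>N$. So $s_N$ converges in $L^2(x^{2a}\ud\mu)$, and its limit $s_\infty$ is non-zero. Choose a compact interval $I\subset(0,\infty)$ with $\int_Ix^{2a}s_\infty^2\ud\mu>0$. Then $\liminf_NR_N\geqslant\int_Ix^{2\omega}s_\infty^2\ud\mu>0$ for every $\omega\geqslant0$.
\end{proof}

\begin{remark}
It is suggested in \cite[Section 4]{CM} that convergence may be arbitrarily slow when $A$ is unbounded. Theorem \ref{thm:main}(ii) confirms this at the level $\sigma=\tau$, where $\Phi_n\equiv1$. At the levels $\tau<\sigma\leqslant\xi$, however, all problems with analytic data share the rate $o(N^{-(\sigma-\tau)})$.
\end{remark}

\begin{remark}
In finite dimension, the residual norms of CG can be prescribed freely \cite{HS}. Theorem \ref{thm:main} measures how much of this freedom survives a smoothness constraint. For $\xi=1$ and $\tau=0$, the residuals vanish for all $m$-admissible problems exactly when $m_n=O(S_n)$, a condition that already forces $S_n\to\infty$. For $\xi=2$ they vanish as soon as $S_n\to\infty$.
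\end{remark}

\begin{remark}
The datum in Theorem \ref{thm:uniform}(ii) depends on $n$, while the operator in Theorem \ref{thm:main}(ii) is built for the purpose. We do not claim that a single divergent datum exists for a prescribed operator such as $-\Delta$.
\end{remark}

\section{Test problems}\label{sec:tests}

The numerical tests of \cite[Section 5]{CM} use $\xi=1$, $f^{[0]}=0$ and $A=-\frac{\ud^2}{\ud x^2}+\kappa$ on $L^2(\mathbb R)$, with $\kappa\in\{0,1\}$. In Fourier variables,
\[
 \|A^{n/2}g\|^2=\int_{\mathbb R}(p^2+\kappa)^{n+2}|\widehat f(p)|^2\,\ud p\,.
\]

In tests 1a and 1b the solution is $f(x)=\ee^{-x^2}$, and $g$ is analytic. Corollary \ref{cor:analytic}(ii) proves the convergence of the residuals that was observed there.

In tests 2a and 2b the solution is $f(x)=(1+x^2)^{-1}$, and $g$ is not quasi-analytic. For test 2b the numerics were inconclusive about the error and the energy. Since $\widehat f$ is a multiple of $\ee^{-|p|}$, we have $\|A^{n/2}g\|\leqslant L^{n+1}n!$ for some $L$. Corollary \ref{cor:gevrey} with $\beta=2$ shows that in both tests $\rho_0(f^{[N]})\to0$ and $\rho_1(f^{[N]})=o((\log N)^{-2})$.

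Finally, \cite[Section 4]{CM} gives an example with smooth data in which $\lambda\,\ud\nu(\lambda)$ is log-normal, and concludes that convergence is not guaranteed. In that example $\nu$ is itself a multiple of a log-normal law, and is thus indeterminate. By Proposition \ref{prop:det}, convergence fails at every level $\sigma\geqslant0$.

\begin{thebibliography}{99}

\bibitem{Akhiezer} N.~I.~Akhiezer, \emph{The classical moment problem and some related questions in analysis}, Oliver \& Boyd, 1965.

\bibitem{Caruso} N.~A.~Caruso, \emph{Structural properties of Krylov subspaces, Krylov solvability, and applications to unbounded self-adjoint operators}, Banach J. Math. Anal. 19 (2025); arXiv:2404.19698.

\bibitem{CM} N.~Caruso and A.~Michelangeli, \emph{Convergence of the conjugate gradient method with unbounded operators}, Oper. Matrices 16 (2022); arXiv:1908.10110.

\bibitem{CM2} N.~Caruso and A.~Michelangeli, \emph{Krylov solvability of unbounded inverse linear problems}, Integral Equations Operator Theory 93 (2021); arXiv:2001.08127.

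\bibitem{CMbook} N.~A.~Caruso and A.~Michelangeli, \emph{Inverse linear problems on Hilbert space and their Krylov solvability}, Springer Monographs in Mathematics, 2022; arXiv:2104.08133.

\bibitem{Hanke} M.~Hanke, \emph{Conjugate gradient type methods for ill-posed problems}, Longman, 1995.

\bibitem{HS} M.~R.~Hestenes and E.~Stiefel, \emph{Methods of conjugate gradients for solving linear systems}, J. Research Nat. Bur. Standards 49 (1952), 409--436.

\bibitem{Hormander} L.~H\"ormander, \emph{The analysis of linear partial differential operators I}, Springer, 1983.

\bibitem{IT} K.~G.~Ivanov and V.~Totik, \emph{Fast decreasing polynomials}, Constr. Approx. 6 (1990), 1--20.

\bibitem{KW} F.~Koehler and B.~Wu, \emph{Constructive approximation under Carleman's condition, with applications to smoothed analysis}, arXiv:2512.04371 (2025).

\bibitem{Lubinsky} D.~S.~Lubinsky, \emph{A survey of weighted polynomial approximation with exponential weights}, Surv. Approx. Theory 3 (2007), 1--105.

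\bibitem{Mergelyan} S.~N.~Mergelyan, \emph{On best approximations with a weight on the line} (Russian), Dokl. Akad. Nauk SSSR 132 (1960), no.~2.

\bibitem{NP} A.~S.~Nemirovskiy and B.~T.~Polyak, \emph{Iterative methods for solving linear ill-posed problems under precise information, I and II}, Izv. Akad. Nauk SSSR Tekhn. Kibernet. (1984), nos.~2 and 3.

\bibitem{Szego} G.~Szeg\H{o}, \emph{Orthogonal polynomials}, 4th ed., Amer. Math. Soc., 1975.

\bibitem{Uvarov} V.~B.~Uvarov, \emph{The connection between systems of polynomials orthogonal with respect to different distribution functions}, USSR Comput. Math. Math. Phys. 9 (1969), no.~6, 25--36.

\end{thebibliography}

\end{document}
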